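# Disjoint Stable Matchings and Prohibited Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwama and Miyazaki simulate a solvable roommate instance by a marriage instance when it has only one prohibited pair of rotations, and they suggest the number $k$ of (minimal) prohibited pairs as a measure of hardness. We determine exactly what this measure says about finding a maximum number of pairwise disjoint stable matchings, a task that takes linear time for marriage instances. For $k\ge 1$ we give a polynomial-time $2k$-approximation algorithm, together with a min-max inequality whose factor $2k$ is best possible. We then show that, for every fixed $k\ge 1$, no smaller ratio is achievable in polynomial time unless P = NP. Deciding whether two disjoint stable matchings exist is NP-complete already with a single prohibited pair. Hence, unless P = NP, no polynomial-time reduction to the marriage problem preserves the maximum number of disjoint stable matchings, even in this simplest case.

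## 1 Introduction

Gale and Shapley [8] introduced both the stable marriage problem and the stable roommates problem. A single stable matching, if there is one, can be found efficiently in either problem [8, 12]. Much more can be done for marriage instances, because their stable matchings are the closed subsets of a rotation POSET. Gusfield and Irving [11] therefore asked whether the roommate problem can be reduced to the marriage problem.

Iwama and Miyazaki [14] approach this question through the symmetric marriage instance of Dean and Munshi [4]. Their algorithm *HalfCut* produces a POSET whose closed subsets are the roommate solutions, except that no subset may contain a *prohibited pair* of rotations. With $k$ prohibited pairs, the solutions are covered by $2^k$ subPOSETs, each of which behaves like a marriage instance. For $k=1$ they "serialize" the two subPOSETs into one marriage instance. They propose $k$ as a measure of how much harder a roommate instance is than a marriage instance, and ask what happens for larger $k$. Cheng and Rosenbaum [3] study the corresponding number of *crossing edges*, which is $2k$. They find a minimum-cost stable matching in time $2^{O(k)}n^{O(1)}$ and expect other marriage algorithms to extend in the same way.

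One purpose of a reduction is to reuse marriage algorithms, and we test it on one that compares several stable matchings. Ganesh, Vishwa Prakash, Nimbhorkar and Philip [9] find a largest family of pairwise disjoint stable marriages in linear time. Fleiner, Frank and Király [7] show that its size equals the least number of pairs needed to meet every stable matching. For roommates, it is NP-complete to decide whether three disjoint stable matchings exist [9]. Antony and Borse [1] prove this for every fixed number from two upward, and rule out approximation ratios below 3 unless P = NP. Neither result places a bound on $k$.

Our first result is that the best of the $2^k$ subPOSETs loses a factor of at most $2k$. It can be found in polynomial time, without enumerating the subPOSETs. The min-max theorem of [7] extends with the same factor.

Our second and main result is a matching lower bound. For all fixed $k,t\ge1$, it is NP-hard to distinguish instances with $k$ prohibited pairs that have $2kt$ disjoint stable matchings from those that have only $t$, although a single subPOSET already provides $t$. So the approximation threshold is exactly $2k$. In particular, unless P = NP, the exact marriage algorithm does not extend even to $k=1$.

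Sec. 2 contains the definitions and the structural facts we use. The algorithm is in Sec. 3. The lower bound is in Sec. 4. Its main tool is a gadget, the *lock*, which lets disjoint matchings take opposite sides of a prohibited pair only if a given system of equations is solvable.

## 2 Preliminaries

### 2.1 Problem Definitions

A roommate instance $I$ has an even number $n$ of persons, each of whom strictly ranks all the others. A *matching* partitions the persons into pairs. It is *stable* if no two persons prefer each other to their partners. All instances in this paper are *solvable*, i.e., they have a stable matching. Two matchings are *disjoint* if they have no pair in common.

Let $\nu(I)$ be the maximum number of pairwise disjoint stable matchings. A *blocker* is a set of pairs that meets every stable matching, and $\tau(I)$ is the minimum size of a blocker. Clearly $\nu(I)\le\tau(I)$.

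The marriage instance $\widehat I$ has a male copy $m_p$ and a female copy $w_p$ of each person $p$. Both copies inherit the list of $p$.

### 2.2 Rotations and Prohibited Pairs

We use the following standard facts on marriage instances [11, Chapters 2 and 3]. We write $\alpha\prec\beta$ if rotation $\alpha$ precedes rotation $\beta$, and then say that $\beta$ is *above* $\alpha$.

**(F1)** Stable matchings correspond one-to-one to the closed subsets $Z$ of the rotation POSET, where *closed* means closed under predecessors. Along a maximal chain in the lattice of stable matchings, each step eliminates one rotation, and each rotation is eliminated exactly once.

**(F2)** Add a least element $\bot$, regarded as a member of every $Z$, and a greatest element $\top$, regarded as a member of none. For each pair that occurs in some stable matching, there are $\alpha\prec\beta$ such that the pair is in the matching of $Z$ iff $\alpha\in Z$ and $\beta\notin Z$.

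Next we recall the framework of [14]. Let $P$ be the rotation POSET of $\widehat I$. Exchanging the sexes maps each rotation $R$ to its *dual* $\overline R$ and reverses the order. The stable matchings of $I$ correspond to the closed subsets of $P$ that contain exactly one rotation of each dual pair. If $R\prec\overline R$, every such subset contains $R$. Deleting all these $R$ and their duals leaves the *irreducible* POSET $P'$.

A *half* is a subset $H$ of $P'$ that is closed under successors and contains exactly one rotation of each dual pair. We write $\overline H=P'\setminus H$. *HalfCut* repeatedly selects a remaining rotation with no remaining predecessor, puts it and its remaining successors into $H$, and discards their duals. Its output is a half.

Two rotations $R,R'\in H$ form a *prohibited pair* if $\overline R\prec R'$.

**(F3)** The stable matchings of $I$ correspond one-to-one to the closed subsets $S$ of $H$ that contain no prohibited pair. The matching $M(S)$ is given by the subset $S\cup\{\overline R: R\in H\setminus S\}$ of $P'$.

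This is [14, Theorem 9], and it holds for every half. Indeed, the displayed subset respects the precedences inside $H$ and inside $\overline H$ iff $S$ is closed. It respects those from $\overline H$ to $H$ iff $S$ contains no prohibited pair.

Replacing a member of a prohibited pair by a successor gives another prohibited pair. As in Secs. 4.2 and 4.4 of [14], *we count only the minimal ones*, which do not arise in this way. Each is a dual pair of covering relations from $\overline H$ to $H$, that is, two crossing edges in the language of [3].

Let the minimal prohibited pairs be $\{r_{i,0},r_{i,1}\}$ for $1\le i\le k$. For $x\in\{0,1\}^k$, the *class* $\mathcal M_x$ consists of the matchings $M(S)$ such that $S$ is closed and $r_{i,x_i}\notin S$ for all $i$. The classes correspond to the subPOSETs of the serialization, and every stable matching belongs to at least one of them. Let $\lambda(I,H)$ be the maximum number of pairwise disjoint matchings within a single class.

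## 3 Packing within One SubPOSET

Fix $I$ and a half $H$. Call a pair of persons *stable* if it belongs to some stable matching of $I$. These pairs can be found in polynomial time [11]. For $S\subseteq H$, write $S^+=S\cup\{\bot\}$.

**Lemma 1.** *Each stable pair $e$ is of one of two types.*

* *Ordinary: there are $a\in H\cup\{\bot\}$ and $b\in H\cup\{\top\}$ such that $e\in M(S)$ iff $a\in S^+$ and $b\notin S^+$.*
* *Crossing: there are an index $i(e)$ and rotations $b_{e,0}\succeq r_{i(e),0}$ and $b_{e,1}\succeq r_{i(e),1}$ such that $e\in M(S)$ iff $b_{e,0},b_{e,1}\notin S$.*

*Proof.* Let $e=\{p,q\}$ and take $\alpha\prec\beta$ from (F2) for $(m_p,w_q)$. A rotation outside $P'$ has the same status in all stable matchings of $I$. Since $e$ is stable, we may replace such an $\alpha$ by $\bot$ and such a $\beta$ by $\top$.

If neither $\alpha$ nor $\beta$ is in $\overline H$, take $(a,b)=(\alpha,\beta)$. If neither is in $H$, take $(a,b)=(\overline\beta,\overline\alpha)$, where $\bot$ and $\top$ are regarded as dual. Since $H$ is closed under successors, the remaining case is $\alpha\in\overline H$ and $\beta\in H$. Then $e\in M(S)$ iff $\overline\alpha,\beta\notin S$. The pair $\{\overline\alpha,\beta\}$ is prohibited, so it equals or lies above a minimal one. □

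For $x\in\{0,1\}^k$, define a digraph $G_x$ on $H\cup\{\bot,\top\}$ with four kinds of arcs:

1. an arc $b\to a$ of length 0 whenever $a\prec b$ in $H$;
2. an arc $a\to b$ of length 1 with label $e$, for each ordinary pair $e$;
3. an arc $\bot\to b_{e,1-x_{i(e)}}$ of length 1 with label $e$, for each crossing pair $e$;
4. an arc $r_{i,x_i}\to\top$ of length 0, for each $i$.

For a partial assignment $\xi$, define $G_\xi$ in the same way, omitting the arcs that depend on unassigned variables. Let $d(\xi)$ be the distance from $\bot$ to $\top$ in $G_\xi$.

The first part of the next lemma is the shortest-path argument of [7], applied to one class. The second part lets us handle all classes at once.

**Lemma 2.** *(i) The class $\mathcal M_x$ contains $d(x)$ pairwise disjoint matchings, and the labels on any $\bot$–$\top$ path of $G_x$ meet every matching of $\mathcal M_x$. (ii) $d(x)$ is the minimum of $d(\xi)$ over the restrictions $\xi$ of $x$ to at most two variables.*

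*Proof.* A set $S\subseteq H$ defines a matching of $\mathcal M_x$ iff no arc of length 0 leaves $S^+$. Such an $S$ omits $b_{e,x_{i(e)}}$ for every crossing pair $e$. By Lemma 1, $M(S)$ is therefore the set of labels of the arcs leaving $S^+$. Every $\bot$–$\top$ path contains such an arc.

For $1\le j\le d(x)$, no arc of length 0 leaves the set of vertices at distance less than $j$ from $\bot$. An arc of length 1 leaves at most one of these sets, and each pair labels only one arc. So these sets give $d(x)$ pairwise disjoint matchings. In particular $d(x)\le n-1$.

For (ii), an arc of kind 3 can only be the first arc of a simple $\bot$–$\top$ path, and an arc of kind 4 can only be the last. So the path depends on at most two variables. □

We also need a well-known fact about 2-CNF formulas. Unit clauses and the empty clause are allowed.

**Lemma 3.** *An unsatisfiable 2-CNF formula on $k\ge1$ variables has an unsatisfiable subformula with at most $2k$ clauses, which can be found in polynomial time.*

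*Proof.* We may assume that there is no empty clause. By [2], the implication graph has simple paths from $z$ to $\neg z$ and from $\neg z$ to $z$ for some variable $z$. Cut the first path at the first literal whose negation occurred earlier. The preceding literals have distinct variables, so at most $k$ arcs remain, and their clauses refute $z=1$. The second path likewise gives at most $k$ clauses refuting $z=0$. □

Let $\Phi_s$ be the 2-CNF formula with one clause excluding each assignment $\xi$ to at most two variables that has $d(\xi)\le s$. By Lemma 2(ii), $x$ satisfies $\Phi_s$ iff $d(x)>s$.

**Algorithm** *PackAndBlock*

Input: Solvable roommate instance $I$ and a half $H$ with $k\ge1$ prohibited pairs

1. Compute $d(\xi)$ for all assignments $\xi$ to at most two variables.
2. Find the least $s$ such that $\Phi_s$ is unsatisfiable, and an $x$ satisfying $\Phi_{s-1}$.
3. Output the matchings given by Lemma 2(i) for $x$.
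4. Apply Lemma 3 to $\Phi_s$. For each selected clause, excluding $\xi$ say, output the labels on a shortest $\bot$–$\top$ path of $G_\xi$.

**Theorem 4.** *Let $I$ be solvable and let $H$ be a half with $k\ge1$ prohibited pairs. In time polynomial in $n$,* PackAndBlock *finds $\lambda(I,H)$ pairwise disjoint stable matchings and a blocker of size at most $2k\lambda(I,H)$. Hence*
$$\lambda(I,H)\le\nu(I)\le\tau(I)\le 2k\,\lambda(I,H).$$

*Proof.* Step 2 finds $s=\max_x d(x)$, which is $\lambda(I,H)$ by Lemma 2(i), and an $x$ attaining this maximum. Step 4 outputs the labels of at most $2k$ paths, each of length at most $s$. Every $x'\in\{0,1\}^k$ violates a selected clause, so $G_{x'}$ contains one of these paths. The labels therefore meet every matching of every class. The running time is polynomial because $|H|=O(n^2)$ and $k\le|H|^2$. □

For $k=0$ there is only one class, and Lemma 2 gives $\lambda=\nu=\tau$.

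## 4 The Factor $2k$ Is Optimal

### 4.1 Easy Example

Consider the following instance, in which the missing persons are appended to each list in any order.

```
1:  3  5  4        5:  7  1  8
2:  4  3           6:  8  7
3:  2  1           7:  6  5
4:  1  2           8:  5  6
```

Persons 1 to 4 are matched either as $\{1,3\},\{2,4\}$ (position 0) or as $\{1,4\},\{2,3\}$ (position 1), and similarly for persons 5 to 8. The pair $\{1,5\}$ blocks when both groups are at position 1, and this is the only prohibited pair. The stable matchings are thus $(0,0)$, $(1,0)$ and $(0,1)$. The last two are disjoint but lie in different classes, so $\lambda=1$ and $\nu=2$.

We will increase this gap to $2k$, and make it NP-hard to decide whether different classes can be used together. We first generalize the two groups and the blocking pair between them.

### 4.2 Wheels and Links

Enforcing implications by potential blocking pairs goes back to [13, 5], and cyclic gadgets like the following are also used in [1].

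A *wheel* $W$ has an interval of $N\ge2$ integers as its *positions*, and has persons $A_i,B_i$ for $i\in\mathbb Z_N$. At position $s$, each $A_i$ is matched with $B_{i+s}$. Each $A_i$ ranks these $N$ possible partners by increasing position, and each $B_i$ by decreasing position. A *setting* chooses a position for every wheel. Two settings give disjoint matchings iff they differ on every wheel.

For each position $s$ except the lowest, $[W,s]$ is the statement "$W$ is at position $s$ or higher". These statements and their negations $\overline{[W,s]}$ are the *literals*. A *link* $\alpha\prec\beta$, between literals of different wheels, requires that $\alpha$ be true whenever $\beta$ is. A setting is *valid* if it satisfies all links.

The *slot* of $[W,s]$ is the place in the list of $A_0$ between the partners at positions $s-1$ and $s$. The slot of $\overline{[W,s]}$ is the corresponding place in the list of $B_0$. Thus the owner of the slot of $\gamma$ prefers an entry in that slot to the current partner iff $\gamma$ is true.

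To implement a link $\alpha\prec\beta$, the owners of the slots of $\beta$ and $\overline\alpha$ enter each other in these slots. Entries in the same slot are ordered arbitrarily, and we require different links to involve different pairs of persons. Finally we append all missing persons to each list. Call the resulting instance $I$.

Let $D$ be the digraph on the literals with the arcs $[W,s]\to[W,s+1]$, an arc $\alpha\to\beta$ for each link $\alpha\prec\beta$, and the dual $\overline\beta\to\overline\alpha$ of each of these arcs $\alpha\to\beta$.

**Lemma 5.** *If $D$ is acyclic, then the rotation POSET of $\widehat I$ is the transitive closure of $D$, with negation as duality. The stable matchings of $I$ are exactly the matchings of the valid settings.*

*Proof.* In $\widehat I$, a wheel $W$ becomes two wheels: $W^+$, with men $A_i$ and women $B_i$, and $W^-$, with the sexes exchanged. Choose positions for all these wheels independently. Let $Z$ consist of the unnegated literals true at the positions of the wheels $W^+$ and the negated literals true at the positions of the wheels $W^-$.

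No pair inside a wheel blocks, since the two sides rank the positions oppositely. No appended entry blocks either. Consider the owner of the slot of $\gamma$. The male copy prefers the slot to his partner iff $\gamma\in Z$, and the female copy does so iff $\overline\gamma\notin Z$. So one of the two pairs arising from a link $\alpha\prec\beta$ blocks iff $\beta\in Z$ and $\alpha\notin Z$. The other blocks iff $\overline\alpha\in Z$ and $\overline\beta\notin Z$. The matching is therefore stable iff $Z$ is closed under predecessors in $D$.

Now add the literals to $Z$ one at a time, in a topological order of $D$. This gives a chain of stable matchings. All men have their first choices at the start, all women have theirs at the end, and each step moves one wheel by one position.

A stable matching between two consecutive ones agrees with both outside the moved wheel. Inside that wheel, each man is then left with two possible partners, and these pairs form a single cycle. So the matching equals one of the two, and the chain is maximal. By (F1), its steps are all the rotations. Hence every stable matching of $\widehat I$ arises from a choice of positions, and the rotation POSET is as claimed. Exchanging the sexes exchanges $W^+$ and $W^-$, so duality is negation.

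Finally, the closed sets containing exactly one literal of each dual pair are the sets of true literals of the valid settings. □

### 4.3 The Lock

We first work in a simpler model. It has Boolean *nodes* and two constants, $\bot$ with value 1 and $\top$ with value 0. A *colouring* $f$ assigns values to the nodes, subject to two kinds of constraints:

* an *order constraint* $r\prec r'$ requires $f(r)\ge f(r')$;
* an *exclusion* $\{r,r'\}$ requires $f(r)+f(r')\le1$.

A *cell* is a set of nodes, negated nodes and constants. A colouring *splits* a cell if the members of the cell do not all have the same value. Two colourings are *compatible* if no cell is split by both.

Let $E$ be a nonempty system of equations $a+b=c+d$ over the integers. Each equation has four distinct *symbols*, and a symbol is a 0/1 variable or one of the numbers 0 and 1. Deciding whether $E$ has a solution is NP-complete. Indeed, a clause $(x,y,z)$ of positive one-in-three 3SAT [10, Problem LO4] is expressed by $x+y=s+0$ and $s+z=1+0$, with a new variable $s$.

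Fix an integer $T\ge2$ and let $L=4T+1$. The *lock* $\Lambda(u,v)$ of $E$ is built as follows.

* Each symbol $c$ has a *chain* $\bot=c_0\prec c_1\prec\dots\prec c_{L-1}\prec c_L=\top$. Its *step* $p$ joins $c_{p-1}$ and $c_p$.
* The chains of the symbols 1 and 0 are called $U$ and $V$, respectively. We put $u=U_{2T}$ and $v=V_{2T}$.
* Each equation $a+b=c+d$ has a grid $\{0,\dots,L\}^2$ whose sides are the four chains:
$$(p,0)=a_p,\qquad (L-p,L)=b_p,\qquad (0,p)=c_p,\qquad (L,L-p)=d_p .$$
The interior points are new nodes without constraints. The four corners of each unit square form a cell.

Thus the corners $(0,0)$ and $(L,L)$ of a grid are $\bot$, and the other two corners are $\top$.

Part (b) below uses a discrete winding number. This idea is suggested by the hardness results for mapping graphs to cycles [6, 15].

**Lemma 6.**

*(a) If $E$ has a solution, then for all bits $e_1,\dots,e_T$ the lock has pairwise compatible colourings $f_1,\dots,f_T$ with $f_i(u)=e_i$ and $f_i(v)=1-e_i$.*

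*(b) If the lock has compatible colourings $f,g$ with $f(u)=g(v)=1$ and $f(v)=g(u)=0$, then $E$ has a solution.*

*(c) If $e_1=\dots=e_T$, then the colourings in (a) exist whether or not $E$ has a solution.*

*Proof.* (a) Let $z$ be a solution, with $z(0)=0$ and $z(1)=1$. Put
$$s_i(c)=\begin{cases}2T+2i&\text{if } z(c)=e_i,\\ 2i&\text{otherwise,}\end{cases}$$
and let $f_i(c_p)=1$ iff $p<s_i(c)$. This gives the required values at $u$ and $v$. On each chain, the colourings change only at even steps, and no two change at the same step. Symbols with equal values have identically coloured chains.

Consider the grid of $a+b=c+d$. One of the following two cases applies.

* $z(a)=z(c)$ and $z(b)=z(d)$. Give $(p,q)$ the colours of $a_{p+q}$ if $p+q\le L$, and those of $b_{2L-p-q}$ otherwise.
* $z(a)=z(d)$ and $z(b)=z(c)$. Give $(p,q)$ the colours of $a_{p-q}$ if $p\ge q$, and those of $b_{q-p}$ otherwise.

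In each case this agrees with the colours on the four sides. A cell receives the colours of three nodes joined by two steps. These steps have consecutive numbers, or are both step 1, or are both step $L$. At most one of them is even, so at most one $f_i$ splits the cell.

(b) For adjacent grid points $r,r'$, put
$$\omega(r,r')=f(r)\,\bigl(g(r)-g(r')\bigr).$$
If $g(r)\ne g(r')$, then $f(r)=f(r')$ by compatibility. Hence $\omega(r',r)=-\omega(r,r')$. The sum of $\omega$ around a cell is zero, because $f$ or $g$ is constant on it. Summing over all cells of a grid shows that the sum around its boundary is zero.

Let $z(c)=\sum_{p=1}^L\omega(c_{p-1},c_p)$. The boundary traverses $a$ and $b$ forward and $c$ and $d$ backward, so
$$z(a)+z(b)=z(c)+z(d).$$
On each chain, $g$ changes at exactly one step $p$, and $z(c)=f(c_{p-1})\in\{0,1\}$. On $U$ we have $p\le2T$ and $f(U_{2T})=1$, so $z(1)=1$. On $V$ we have $p>2T$ and $f(V_{2T})=0$, so $z(0)=0$. Thus $z$ solves $E$.

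(c) Let $C=U$ if the common bit is 1, and $C=V$ otherwise. In each grid, let $h(r)$ be the minimum of $T$ and the $\ell_\infty$-distance from $r$ to the points occupied by $C_0,\dots,C_{2T}$. These points always include the two corners $\bot$.

The chain $C$ is at most one side of a grid, and $L-2T>T$. Hence, in every grid,
$$h(C_p)=\min\{T,\max\{0,p-2T\}\},\qquad h(c_p)=\min\{T,p\}\ \text{ on every other chain.}$$
So $h$ is well defined on the lock and is nondecreasing along the chains. Let $f_i(r)=1$ iff $h(r)<i$. These are colourings with the required values at $u$ and $v$. On a cell, $h$ takes at most two consecutive values, so at most one $f_i$ splits it. □

### 4.4 The Reduction

Fix $k,t\ge1$ and put $T=2kt$. The *ring* has nodes $u_j$ and $y_{j,1},\dots,y_{j,t}$ for each $j\in\mathbb Z_{2k}$. It has the exclusions $\{u_j,u_{j+k}\}$ and the order constraints $u_{j+1}\prec y_{j,t}$. In addition:

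* If $k\ge2$, we add $u_j\prec y_{j,1}$, and $y_{j,0}$ denotes the negated node $\overline{u_{j+k}}$.
* If $k=1$, then $y_{j,0}$ denotes $\bot$.

The $T$ cells of the ring are $Y_{j,s}=\{y_{j,s-1},y_{j,s}\}$ for $1\le s\le t$. A cell containing a negated node is *twisted*. So the twisted cells are the cells $Y_{j,1}$ when $k\ge2$.

**Lemma 7.** *(a) For each cell $Y_{j,s}$, the ring has a colouring that splits only this cell and gives opposite values to $u_i$ and $u_{i+k}$ for all $i$. (b) Suppose that $F\subseteq\mathbb Z_{2k}$ contains exactly one of $i$ and $i+k$ for each $i$. Then there is a $j$ such that every colouring vanishing on $\{u_i:i\in F\}$ splits one of $Y_{j,1},\dots,Y_{j,t}$.*

*Proof.* (a) Let $u_i=1$ iff $i\in\{j-k+1,\dots,j\}$. Then $u_j=y_{j,0}=1$, and we let $y_{j,s'}=1$ iff $s'<s$. For $i\ne j$, give every $y_{i,s'}$ the value of $y_{i,0}$. If $k\ge2$, this is the value of $u_i$, and $u_i=1$ implies $u_{i+1}=1$ because $i\neq j$. If $k=1$, then $u_{i+1}=u_j=1$. So all constraints hold.

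(b) Since $F$ is a nonempty proper subset, there is a $j\notin F$ with $j+1\in F$. Then also $j+k\in F$. Every colouring in question has $y_{j,0}=1$ and $y_{j,t}=0$. □

For each $0\le j<k$, attach to the ring a separate copy $\Lambda(u_j,u_{j+k})$ of the lock of $E$. We convert the whole system into wheels and links.

* Each node $r$ becomes a wheel with positions $1-T,\dots,T$. We identify $r$ with the literal $[r,1]$.
* Each order constraint between two nodes becomes a link. For $0\le j<k$, the exclusion $\{u_j,u_{j+k}\}$ becomes the link $\overline{u_{j+k}}\prec u_j$.
* Each cell $X$ becomes a wheel with positions $-T,\dots,T$. The negative positions are omitted if $\bot\in X$, and the positive ones if $\top\in X$. No cell contains both constants.
* For each nonconstant $\ell\in X$ we add the links $[X,0]\prec\ell$ and $\ell\prec[X,1]$, whenever the literal of $X$ in question exists.

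Two links join the same two wheels only in the last item. There, one uses the person $B_0$ of $X$ and the other uses $A_0$. So different links involve different pairs of persons. Call the resulting instance $I(E,k,t)$. It has $O(kT^2|E|)$ wheels with $O(T)$ persons each.

The *base setting* puts every twisted cell at position 0 and every other wheel at its lowest position. It is valid. Let $H$ be the set of literals that are false in it.

**Lemma 8.** *The digraph $D$ of $I(E,k,t)$ is acyclic and the rotation POSET is irreducible. The set $H$ is a possible output of* HalfCut*, and its minimal prohibited pairs are the $k$ pairs $\{u_j,u_{j+k}\}$.*

*Proof.* No arc leaves $H$, because the base setting is valid. The literals of $H$ are of three kinds:

* *lower* literals $[W,s]$ with $s\le0$, where $W$ is a node or an untwisted cell;
* the nodes themselves;
* *upper* literals, namely $[r,s]$ with $s\ge2$ for a node $r$, $[X,s]$ with $s\ge1$ for a cell $X$, and $\overline{[X,s]}$ with $s\le0$ for a twisted cell $X$.

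Inside $H$, the lower literals form disjoint paths that lead to nodes, and the upper literals form disjoint paths that are entered from nodes. The only other arcs inside $H$ are the order constraints, which are acyclic. By duality $D$ is acyclic, so Lemma 5 applies.

To an arc $\alpha\to\beta$ entering $H$, associate the pair $\{\overline\alpha,\beta\}$. The exclusions give the pairs $\{u_{j+k},u_j\}$. Every other such arc comes from a twisted cell $X=Y_{j,1}$ and gives one of
$$\{\overline{[X,0]},\,y_{j,1}\},\qquad\{\overline{[X,0]},\,[X,1]\},\qquad\{u_{j+k},\,[X,1]\}.$$
Here $u_{j+k}\prec\overline{[X,0]}$ and $u_j\prec y_{j,1}\prec[X,1]$. Consequently, for $R,R'\in H$,
$$\overline R\prec R'\quad\Longleftrightarrow\quad u_{j+k}\preceq R\ \text{ and }\ u_j\preceq R'\ \text{ for some } j\in\mathbb Z_{2k}.\tag{1}$$

The nodes $u_i$ are pairwise incomparable. We claim that no literal is above both $u_j$ and $u_{j+k}$.

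In a lock, such a literal would be an upper literal of a cell that meets both $U$ and $V$ at indices at least $2T$. That cell would contain a corner $\top$, and so would have no upper literal.

In the ring, consider a literal of $H$ belonging to $y_{i,s}$ or $Y_{i,s}$. If $k=1$, then $u_{i+1}$ is the only $u$-node that can precede it. If $k\ge2$, the $u$-nodes preceding it are contained in $\{u_i,u_{i+1}\}$ or in $\{u_{i+k}\}$. This proves the claim.

By (1), no rotation precedes its dual, so the POSET is irreducible. Also by (1), the minimal prohibited pairs are as stated.

Finally, the first literal of each lower path has no predecessor. Since $T\ge2$, every node has a lower literal, so these first literals and their successors make up $H$. *HalfCut* outputs $H$ if it selects them one after another. □

**Theorem 9.** *Given $E$ and $k,t\ge1$, one can construct, in time polynomial in $|E|$, $k$ and $t$, a solvable roommate instance $I$ with $O(k^4t^3|E|)$ persons and an output $H$ of* HalfCut *with exactly $k$ prohibited pairs, such that*
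$$\lambda(I,H)=t,\qquad \tau(I)=2kt,\qquad \nu(I)=\begin{cases}2kt&\text{if $E$ has a solution,}\\ t&\text{otherwise.}\end{cases}$$

*Proof.* Take $I=I(E,k,t)$ and $H$ as above. By Lemmas 5 and 8, the stable matchings are the valid settings. A setting is valid iff the values of its nodes form a colouring and each cell is

* at position 0 if it is split,
* at a nonnegative position if all its members are 1, and
* at a nonpositive position if all its members are 0.

In particular, disjoint stable matchings have compatible colourings. Moreover, once a colouring is fixed, every wheel other than a split cell has at least $T$ admissible positions, and these can be chosen independently.

*We have $\lambda\le t$.* Fix a class. By Lemma 7(b), there are $t$ cells such that every matching of the class has one of them at position 0. So at most $t$ of its matchings are pairwise disjoint.

*We have $\tau\ge T$.* Let $B$ be a set of fewer than $T$ pairs. Call a position of a wheel *hit* if it uses a pair of $B$. Fewer than $T$ positions are hit in total. Call a cell *marked* if its position 0 is hit.

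Some ring cell is unmarked. Take its colouring from Lemma 7(a). In each lock, Lemma 6(c) gives $T$ pairwise compatible extensions of this colouring, and one of them splits no marked cell. We obtain a colouring of the whole system that splits no marked cell. Every wheel now has an admissible position that is not hit, so $B$ is not a blocker.

Theorem 4 now gives $T\le\tau\le2k\lambda\le T$. Hence $\lambda=t$, $\tau=T$ and $t\le\nu\le T$.

*Suppose that $E$ has a solution.* Take the $T$ ring colourings of Lemma 7(a) and extend them to each lock by Lemma 6(a). This gives pairwise compatible colourings $f_1,\dots,f_T$. Define the $i$th setting as follows. A node $r$ is at position $i$ if $f_i(r)=1$, and at position $1-i$ otherwise. A cell is at position $0$, $i$ or $-i$, according as $f_i$ splits it, makes all its members 1, or makes them all 0. These settings are valid, and any two differ on every wheel. So $\nu=T$.

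*Suppose that $E$ has no solution.* Consider a family of pairwise disjoint stable matchings. Suppose that one member has $u_j=1$ and one has $u_{j+k}=1$. By the exclusion, the first has $u_{j+k}=0$ and the second has $u_j=0$. They are thus different members, and Lemma 6(b) gives a solution of $E$, a contradiction. So, for each $j$, one of $u_j$ and $u_{j+k}$ is 0 throughout the family. The family lies in a single class, and $\nu=t$. □

**Corollary 10.** *Fix $k\ge1$, $1\le\rho<2k$ and $c\ge0$, and consider solvable roommate instances $I$ given with an output of* HalfCut *that has $k$ prohibited pairs. Unless P = NP, no polynomial-time algorithm always finds at least $\nu(I)/\rho-c$ pairwise disjoint stable matchings, and none always constructs a marriage instance $I'$ with $\nu(I)/\rho-c\le\nu(I')\le\nu(I)$.*

*Proof.* Fix $t$ with $2kt/\rho-c>t$. Either algorithm would distinguish the two cases of Theorem 9, since $\nu(I')$ can be computed in linear time [9]. □

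### 4.5 A Single Prohibited Pair

For $k=t=1$, Theorem 9 shows that the existence of two disjoint stable matchings is NP-hard with one minimal prohibited pair. A small change removes the nonminimal prohibited pairs as well.

**Theorem 11.** *It is NP-complete to decide whether a roommate instance has two disjoint stable matchings, even if the instance is solvable and is given with an output of* HalfCut *that has just one prohibited pair, minimal or not.*

*Proof.* Membership in NP is clear. For hardness, let $T=2$. Take one lock $\Lambda(u,v)$ and no ring, and add the cells $\{u,\top\}$ and $\{v,\top\}$. Convert this system as in Sec. 4.4. Then add two wheels with positions 0 and 1, whose unnegated literals we call $u^*$ and $v^*$, and the links
$$u\prec u^*,\qquad v\prec v^*,\qquad \overline{v^*}\prec u^*.$$

Let $H$ consist of all unnegated literals. As in Lemma 8, no arc leaves $H$ and $D$ is acyclic. The only arcs entering $H$ are $\overline{v^*}\to u^*$ and its dual, and $u^*$ and $v^*$ have no successors. So the POSET is irreducible and $\{u^*,v^*\}$ is the only prohibited pair. As before, *HalfCut* can output $H$.

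Two disjoint stable matchings differ on both new wheels, and neither makes both $u^*$ and $v^*$ true. So their colourings $f,g$ can be named so that $f(u)=g(v)=1$. Compatibility on the two added cells gives $g(u)=f(v)=0$. By Lemma 6(b), $E$ has a solution.

Conversely, if $E$ has a solution, apply Lemma 6(a) with $(e_1,e_2)=(1,0)$. Each added cell is split by only one of the two colourings. Choose positions as in Theorem 9, and give $u^*$ and $v^*$ the values of $u$ and $v$. The two settings are valid and differ on every wheel. □

## 5 Final Remarks

For disjoint stable matchings, the measure proposed in [14] has an exact meaning. With $k\ge1$ prohibited pairs, the best subPOSET loses a factor of at most $2k$, and it is NP-hard to recover any of that loss in the worst case.

Our results also bear on the choices made by *HalfCut*, which is the other issue raised in [14]. If $\tau(I)>\nu(I)$, then Sec. 3 shows that every half has at least $\tau(I)/(2\nu(I))$ prohibited pairs. When $E$ has no solution, the instance $I(E,k,t)$ attains this bound. These instances also show, without any complexity assumption, that the factor in $\tau\le2k\nu$ cannot be lowered for any $k\ge1$ and any value of $\nu$.

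Corollary 10 concerns reductions that approximately preserve the maximum number of disjoint stable matchings. It says nothing about correspondences that ignore disjointness. We also leave open the complexity of computing $\tau$ exactly for fixed $k$, and that of covering all stable pairs by the fewest stable matchings, which is solved for marriage instances in [7].

## References

[1] D. Antony and A. R. Borse. Edge-disjoint stable matchings in the stable roommates problem: a complexity dichotomy. arXiv:2612.40845.

[2] B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8, 1979.

[3] C. T. Cheng and W. Rosenbaum. Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings. arXiv:2603.26943.

[4] B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica* 58, 2010.

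[5] T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences* 45, 1992.

[6] T. Feder and P. Hell. List homomorphisms to reflexive graphs. *Journal of Combinatorial Theory, Series B* 72, 1998.

[7] T. Fleiner, A. Frank and T. Király. A new approach to bipartite stable matching optimization. arXiv:2409.04885.

[8] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[9] A. Ganesh, Vishwa Prakash HV, P. Nimbhorkar and G. Philip. Disjoint stable matchings in linear time. *WG 2021*; updated version of October 2026, arXiv:2011.13248.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[12] R. W. Irving. An efficient algorithm for the "stable roommates" problem. *Journal of Algorithms* 6, 1985.

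[13] R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing* 15, 1986.

[14] K. Iwama and S. Miyazaki. Marriage and roommate. arXiv:2305.12841.

[15] A. Krokhin and J. Opršal. The complexity of 3-colouring $H$-colourable graphs. *FOCS 2019*.
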